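# A Non-parametric Estimator for the Regression Function in a Severely Truncated Normal Sample, and the Limits of Consistency

Claude

*Autonomous unpublished manuscript*

KEY WORDS: truncated regression, semi-parametric, backfit, minimax rate

## Abstract

Levy (1999) showed that a "backfit" estimator of a truncated regression is consistent, for a fixed population, if its sequence of fixed points converges. We ask how much truncation any estimator can tolerate. The errors are normal with unknown variance, and the $k$ regressors have an arbitrary distribution on the unit cube. Apart from its level, the regression function lies in a Hölder ball of order $s$, and it may lie as far as $D$ below the threshold. We give a non-iterative estimator, tuned to this class, with a risk bound for every sample size $n$ and depth $D\ge1$. The bound is minimax up to a constant if $s\le1$ or $s\ge k/4$, and up to an arbitrarily small power of $n$ otherwise. For $s\ge k/12$, uniformly consistent estimation is possible if and only if $D=o(n^{1/6})$, against $D=o(n^{1/2})$ when the variance is known. For $s<k/12$ we find the critical exponent, which is smaller. For $s\ge k/2$ we also obtain the rates under deep truncation with exponential power tails of exponent other than one.

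## 1 Introduction

Let a response be generated by

$$y=g(\mathbf x)+\epsilon, \tag{1.1}$$

where $g$ is unknown and $\epsilon$ is independent of $\mathbf x\in\mathbb R^k$, with a distribution known up to a parameter $\theta$. A pair $(y,\mathbf x)$ is recorded only if $y>0$, and we have $n$ recorded pairs.

Levy (1999) estimates $g$ by smoothing the recorded responses and then alternating between estimating $\theta$ and inverting the truncated mean. His main result (Theorem 3) states that, under rank and Lipschitz conditions, a convergent sequence of fixed points is consistent. It gives no rate, and it says nothing about the severity of truncation. His simulations, which use normal errors and lower the level of $g$, suggest that severity matters, both for overall accuracy and for the cost of not knowing the variance.

Other work also treats a fixed degree of truncation. Park, Simar and Zelenyuk (2008) develop local likelihood theory for parametric errors, and Severini and Wong (1992) give a general theory for efficient estimation of $\theta$. Lewbel and Linton (2002) and Chen (2010) dispense with the parametric error law. For linear $g$, Daskalakis et al. (2019, 2021) give finite sample guarantees under a lower bound on the probability of being recorded. To our knowledge, the optimal dependence of the non-parametric risk on the severity of truncation has not been determined. The difficulty is that a deeply truncated normal law is nearly exponential (del Castillo, 1994), so that location and scale are nearly confounded.

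Here we determine this dependence for normal errors. Suppose $g\ge-D$, $g$ has Hölder smoothness $s$ on the unit cube, and the design is unrestricted. Put $b=\min(s,1)$. We show that the minimax $L^2$ risk for $g$ has order

$$\min\left\{D,\ \Big(\frac{D^2}{n}\Big)^{\frac{s}{2s+k}}+\frac{D^3}{\sqrt n}+D\Big(\frac{D^{8b}}{n^{2(s+b)}}\Big)^{\frac1{k+4b}}\right\}, \tag{1.2}$$

except that for $1<s<k/4$ our lower bound on the last term loses an arbitrarily small power of $n$. The first term of the sum is the rate of Stone (1982) at the reduced sample size $n/D^2$. The other two are the price of the unknown variance. In this model, (1.2) replaces conditional consistency by an unconditional finite sample bound, and it locates the depth at which consistency becomes impossible.

Several ideas come from variance estimation without truncation. At $D=1$ the exponent of $n$ in the last term is that of Robins et al. (2008) and Shen et al. (2020) for $s\le1$, and of Aronow and Lopatto (2026) and Dobriban et al. (2026) for $s>1$. We use the polynomially corrected close pairs of the last two papers. Squared contrasts no longer estimate the variance under truncation, so we replace them by an exact moment identity. It is obtained by integration by parts, in the tradition of Amemiya (1973), Stein (1981) and Hyvärinen (2007). Our lower bounds borrow moment matching from Wang et al. (2008). From Aronow and Lopatto they borrow a Poisson reweighting and the use of a random design to encode interpolating polynomials. The lower bound of that paper uses three-point responses and does not apply here.

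Section 2 describes the estimator and Section 3 bounds its risk. Section 4 proves the lower bounds. Section 5 treats other error distributions, and Section 6 concludes.

## 2 A Simple Estimator

Let $\ell=\lceil s\rceil-1$. The Hölder norm $\|f\|_s$ is the largest supremum norm of the derivatives of $f$ of order at most $\ell$, plus the largest $(s-\ell)$-Hölder constant of those of order $\ell$. We make the following assumptions.

**A1:** The recorded pairs $(y_i,\mathbf x_i)$, $i\le n$, are iid, with $n\ge2$. The law $H$ of $\mathbf x_i$ is an arbitrary unknown distribution on $[0,1]^k$.

**A2:** $\|g-g(0)\|_s\le L$ and $g\ge-D$, where $D\ge1$.

**A3:** $\epsilon\sim N(0,\sigma^2)$, with $\tau=\sigma^{-2}\in[\tau_0,\tau_1]$ and $0<\tau_0<\tau_1$.

Every $H$ arises from some population, namely the one whose design is proportional to $dH/\Phi(g/\sigma)$. We write $\|\cdot\|_H$ for the $L^2(H)$ norm and $|\cdot|$ for the Euclidean norm. The constants $c,C$, and those implicit in $\asymp$, may depend on $s,k,L,\tau_0,\tau_1$. They never depend on $n,D,H$ or $g$. The estimator may use $s,L,D,\tau_0,\tau_1$. Define

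$$\rho_0=\Big(\frac{D^2}{n}\Big)^{\frac s{2s+k}},\qquad \rho_1=\frac{D^2}{\sqrt n},\qquad \rho_2=\rho_1^{\frac{4b}{k+4b}}\big(n^{-2s/k}\big)^{\frac{k}{k+4b}},$$

so that (1.2) equals $\min\{D,\rho_0+D\rho_1+D\rho_2\}$.

Let $m(\mu,\sigma)$ be the mean of a $N(\mu,\sigma^2)$ variable conditioned to be positive. The regression function in the recorded sample is

$$r(\mathbf x)=m(g(\mathbf x),\sigma). \tag{2.1}$$

The map $m(\cdot,\sigma)$ increases from $0$ to $\infty$, and we call its inverse $G(\cdot,\sigma)$. The *depth* of $\mu$ is $d(\mu)=1+\max(-\mu,0)$. We write $d=d(g(0))$. By **A2**, $d(g(\mathbf x))\asymp d$ for all $\mathbf x$, and $d\le2D$.

Like Levy, we begin by smoothing. Divide $[0,1]^k$ into $M_0=\lceil(n/D^2)^{1/(2s+k)}\rceil^k$ equal cubes. Given a point $\mathbf x_0$, let $\Pi$ be the least squares projection matrix for piecewise polynomials of degree $\ell$ at the points $\mathbf x_0,\mathbf x_2,\dots,\mathbf x_n$. Set

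$$\hat r(\mathbf x_0)=y_1+\sum_{i=2}^n\Pi_{0i}(y_i-y_1). \tag{2.2}$$

Including the evaluation point in the design is a device of Vovk (2001) and Azoury and Warmuth (2001); see also Forster and Warmuth (2002).

**Theorem 1** *Given **A1–A3**,* $\ d^2\,\mathbb E\|\hat r-r\|_H\le C(\rho_0+D/\sqrt n)$.

The appendix contains the proof, together with Lemmas 1–4 used below.

To estimate $\sigma$ we use small groups of neighbouring observations. Let $\phi(u)$ be the vector of the $Q$ monomials of degree at most $\ell$ in $u\in\mathbb R^k$. Put

$$J=4Q+1,\qquad N=\big\lceil(n^{-2s/k}/\rho_1)^{2/(k+4b)}\big\rceil .$$

Divide $[0,1]^k$ into cubes of side $h=1/\lfloor(n/2J)^{1/k}\rfloor$. Within each cube, take the observations in index order and form as many disjoint groups of size $J$ as possible. At most $n/2$ observations are left over, so there are at least $n/(2J)$ groups.

Let $u_1,\dots,u_J$ be the regressors of a group, with its cube rescaled to $[0,1]^k$. Let $X$ have columns $\phi(u_1),\dots,\phi(u_{J-2})$, and put $a(u)=X^+\phi(u)$, where $X^+$ is the Moore–Penrose inverse. Call $u$ *spanned* if $Xa(u)=\phi(u)$ and $|a(u)|\le1$.

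The group is *usable* if $u_{J-1}$ and $u_J$ are spanned and every coordinate of $u_J-u_{J-1}$ and of $a(u_J)-a(u_{J-1})$ is at most $1/N$ in absolute value. Its *contrast* is then the unit vector

$$w\ \propto\ \big(a(u_J)-a(u_{J-1}),\,1,\,-1\big)\in\mathbb R^J .$$

The contrast annihilates polynomials of degree $\ell$. In particular $\sum_iw_i=0$.

For the responses $\mathbf y\in(0,\infty)^J$ of a usable group, let $Z(\mathbf y)=\prod_i(1-e^{-y_i})^2$ and $\partial_w=\sum_iw_i\,\partial/\partial y_i$. Define

$$S(t)=\partial_w^2Z-2t\,(w'\mathbf y)\,\partial_wZ+\big(t^2(w'\mathbf y)^2-t\big)Z. \tag{2.3}$$

**Algorithm for the Estimator**

- *Step 1:* Compute $\hat r$ from (2.2).
- *Step 2:* Sum (2.3) over the usable groups to obtain a quadratic $S_n(t)$.
- *Step 3:* Let $\hat\tau$ minimize $|S_n(t)|$ over $[\tau_0,\tau_1]$, and put $\hat\sigma=\hat\tau^{-1/2}$. If $n<2J$ or no group is usable, take $\hat\tau=\tau_0$.
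- *Step 4:* Set $\hat g(\mathbf x)=G(\tilde r(\mathbf x),\hat\sigma)$, where $\tilde r=\max\{\hat r,\ c_0\bar y,\ c_0/D\}$.

Here $\bar y$ is the sample mean. The constant $c_0>0$ is chosen so that $r(\mathbf x)\ge2c_0\max(\mathbb Ey_1,1/D)$ throughout the model, which is possible by Lemma 1(i) and **A2**.

## 3 Consistency

We first bound the error in the scale.

**Theorem 2** *Given **A1–A3**,* $\ \mathbb E|\hat\sigma-\sigma|\le C\min\{1,\rho_1+\rho_2\}$.

*proof:* The error is bounded, so we may assume that $n$ exceeds a large constant. Condition on the regressors and consider a usable group. Let $\boldsymbol\mu$ be its vector of values of $g$.

On the cube of the group, $g$ is a polynomial of degree $\ell$ plus a remainder $R$ satisfying $|R|\le Ch^s$ and $|R(\mathbf x)-R(\mathbf x')|\le Ch^{s-b}|\mathbf x-\mathbf x'|^b$. The contrast removes the polynomial. Its first $J-2$ entries are at most $1/N$ in size, and the last two regressors are within $Ch/N$ of each other. Hence

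$$(\tau w'\boldsymbol\mu)^2\le B_n:=Cn^{-2s/k}N^{-2b}. \tag{3.1}$$

Now $S(t)=e^{t|\mathbf y|^2/2}\,\partial_w^2\big(Ze^{-t|\mathbf y|^2/2}\big)$, and the density of $\mathbf y$ is proportional to $\exp(\tau\boldsymbol\mu'\mathbf y-\tau|\mathbf y|^2/2)$ on the positive orthant. Both $Z$ and its gradient vanish on the boundary of the orthant. Integrating by parts twice gives, with $\delta=t-\tau$,

$$\mathbb ES(t)=\mathbb E\Big[Z\,\big\{\delta+(\delta\,w'\mathbf y+\tau\,w'\boldsymbol\mu)^2\big\}\Big]. \tag{3.2}$$

Let $e$ and $V$ be the mean and variance of $w'\mathbf y$ under the law tilted by $Z$. Then

$$\mathbb ES(t)/\mathbb EZ=\delta+\delta^2V+(\delta e+\tau w'\boldsymbol\mu)^2. \tag{3.3}$$

Under the tilted law the $y_i$ are independent. Since $\log(1-e^{-y})$ is concave, each has a density $e^{-U}$ with $U''\ge\tau$. Such a density has variance at most $1/\tau$ (Brascamp and Lieb, 1976), so $V\le1/\tau$. The derivative of the tilted mean of $y_i$ in $\mu_i$ is $\tau$ times its variance, hence at most one. As $\sum w_i=0$, it follows that $|e|\le Ch^b$.

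For $\delta\ge0$, (3.3) is at least $\delta$. For $\delta<0$ and large $n$ it is at most

$$\delta t/\tau+2\delta^2e^2+2B_n\le-c|\delta|+2B_n .$$

At $\delta=0$ it lies in $[0,B_n]$. Let $\Gamma$ be the number of usable groups, and let $Z_n$ be the sum of their values of $\mathbb EZ$. Since $|S_n(\hat\tau)|\le|S_n(\tau)|$,

$$c|\hat\tau-\tau|\,Z_n\le3B_nZ_n+2\sup_{t\in[\tau_0,\tau_1]}|S_n(t)-\mathbb ES_n(t)|. \tag{3.4}$$

The function $(1-e^{-y})^2$ is of exact order $\min(y,1)^2$. Its first derivative is $O(\min(y,1))$ and its second is bounded. Also $w'\mathbf y$ has bounded moments of every order, because $\sum w_i=0$ and $r$ has bounded oscillation. By Lemma 1(ii), therefore, $\mathbb EZ\ge cd^{-2J}$, and each coefficient of the quadratic $S(t)$ has standard deviation at most $Cd^{2-2J}$. The groups are independent, so (3.4) yields

$$\mathbb E\big[|\hat\tau-\tau|\ \big|\ \mathbf x_1,\dots,\mathbf x_n\big]\le C\big(B_n+d^2\max(\Gamma,1)^{-1/2}\big).$$

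This also holds when $\Gamma=0$, since $d\ge1$.

Given only the cube in which each regressor falls, $\Gamma$ is a sum of independent indicators. By Lemma 3 its mean $\bar\Gamma$ is at least $cnN^{-k}$. Chebyshev's inequality gives

$$\mathbb E\max(\Gamma,1)^{-1/2}\le(2/\bar\Gamma)^{1/2}+\min(1,4/\bar\Gamma)\le C\bar\Gamma^{-1/2}.$$

Thus $\mathbb E|\hat\tau-\tau|\le C(n^{-2s/k}N^{-2b}+\rho_1N^{k/2})$. If $n^{-2s/k}\le\rho_1$, then $N=1$ and this is at most $C\rho_1$. Otherwise

$$n^{-2s/k}N^{-2b}\asymp\rho_1N^{k/2}\asymp\rho_2. \tag{3.5}$$

□

We can now bound the error in the regression function.

**Theorem 3** *Given **A1–A3**, Step 4 applied with any estimator $\hat\sigma$ satisfying $\hat\sigma^{-2}\in[\tau_0,\tau_1]$ gives*

$$\mathbb E\|\hat g-g\|_H\le C\big(\rho_0+D/\sqrt n+D\,\mathbb E|\hat\sigma-\sigma|\big). \tag{3.6}$$

*In particular, the estimator of Section 2 satisfies*

$$\mathbb E\|\hat g-g\|_H\le C\min\{D,\ \rho_0+D\rho_1+D\rho_2\}.$$

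*proof:* By Lemma 1, $\mathbb Ey_1\ge c/d$ and $\operatorname{var}(y_1)\le C/d^2$. So the event $\mathcal E=\{|\bar y-\mathbb Ey_1|\le\mathbb Ey_1/2\}$ fails with probability at most $C/n$.

On $\mathcal E$ we have $c/d\le c_0\max(\bar y,1/D)\le r(\mathbf x)$ for all $\mathbf x$. Hence $|\tilde r-r|\le|\hat r-r|$, and both $\tilde r$ and $r$ are at least $c/d$. Lemma 1(iv) gives

$$|\hat g-g|\le C\big(d^2|\hat r-r|+d\,|\hat\sigma-\sigma|\big).$$

Off $\mathcal E$ we use $|G(v,\sigma)-v|\le C(1+1/v)$ and $\tilde r,r\ge c_0/D$ to get

$$|\hat g-g|\le CD+|\tilde r-r|\le CD+|\hat r-r|+c_0|\bar y-\mathbb Ey_1|.$$

Taking norms and expectations and applying Theorem 1 proves (3.6). The second claim follows from Theorem 2, since $\rho_0\le D$ and $D/\sqrt n\le D\min(1,\rho_1)$. □

## 4 Finite Sample Performance: Lower Bounds

Let $R_\sigma$ and $R_g$ be the infima, over all estimators, of the suprema of $\mathbb E|\hat\sigma-\sigma|$ and $\mathbb E\|\hat g-g\|_H$ over the model **A1–A3**. Let $R_g^0$ be the latter quantity when $\sigma$ is known.

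**Theorem 4** *Put $\omega=0$ if $s\le1$ or $s\ge k/4$. Otherwise fix any $\omega>0$, on which $c$ may depend. For all $n\ge2$ and $D\ge1$,*

$$R_\sigma\ge c\min\{1,\ \rho_1+n^{-\omega}\rho_2\},\qquad R_g\ge c\min\{D,\ \rho_0+D\rho_1+n^{-\omega}D\rho_2\},$$

*and $R^0_g\ge c\min\{1,\rho_0\}$.*

*proof:* We use Le Cam's two-point bound and Assouad's lemma (Tsybakov, 2009, Chapter 2). Put $A=\tau_0D/2$.

*(a) The term $\rho_1$.* Take $H$ uniform, $g\equiv-A/\tau$ and $\tau\in\{\tau_0,\tau_0+\Delta\}$. The density of $y$ is proportional to $\exp(-Ay-\tau y^2/2)$. This is an exponential family in $\tau$, and $\operatorname{var}(y^2)\le CD^{-4}$ by Lemma 1. The Kullback–Leibler divergence between the two samples is therefore at most $Cn\Delta^2/D^4$. The two values of $g$ differ by at least $cD\Delta$. Taking $\Delta=c\min(1,\rho_1)$ gives $R_\sigma\ge c\min(1,\rho_1)$ and $R_g\ge cD\min(1,\rho_1)$.

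*(b) The term $\rho_0$.* Fix $\sigma$ and take $H$ uniform. Let $g$ be $-D/2$ plus smooth bumps of height $\pm c'M_0^{-s/k}$, one in each of the $M_0$ cubes, with $c'$ small. At these depths $\operatorname{var}(y)\le C/D^2$. Changing one sign therefore gives a divergence of at most $Cc'^2nM_0^{-1-2s/k}/D^2\le Cc'^2$. Assouad's lemma for $L^1$ loss gives

$$R_g\ge R_g^0\ge cM_0^{-s/k}\ge c\min(1,\rho_0).$$

If $\rho_0>1$, then (a) already gives $R_g\ge cD$. So (a) and (b) prove the theorem when $\rho_2\le\rho_1$, which includes all $s\ge k/4$, and also when $n$ is bounded. From now on $n$ is large and $\rho_1<\rho_2$. Equivalently $\rho_1<n^{-2s/k}$, so (3.5) holds.

*(c) Reduction to one cube.* Divide $[0,1]^k$ into $M$ equal cubes, where $C_0n\le M\le Cn^2$ and $C_0$ is a large constant. Put $\lambda=C_0n/M\le1$. Let $u\in[0,1]^k$ be the rescaled coordinate in a cube. Fix a continuous probability density $\varpi$ supported on $[1/3,2/3]^k$. Fix also a smooth function $\chi$ which equals one on that set and has compact support in $(0,1)^k$.

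Each cube receives a *mark* $(q,F)$. Here $q:[0,1]^k\to(0,1]$ is continuous, and $F$ belongs to a fixed bounded set of polynomials of bounded degree. Put

$$\kappa=c_1M^{-s/k},\qquad\eta=\kappa/A,\qquad g=-(A+\kappa\chi F)/\tau\quad\text{on the cube.}$$

For small $c_1$, this $g$ satisfies **A2** and $|\eta F|\le1/2$. Note that $\eta\le Cn^{-s/k}$.

Write $z=Ay$. In each cube, generate a Poisson process of points $(u,z)$, $z>0$, with intensity

$$\lambda\,\varpi(u)\,q(u)\exp\{-z-\eta F(u)z-\tau z^2/(2A^2)\}. \tag{4.1}$$

Given the marks and the total count, the points from all cubes form an iid sample from a model satisfying **A1–A3**.

For a configuration $(u_i,z_i)_{i\le j}$ in one cube and a finite signed measure $\pi$ on marks, define

$$\hat\pi=\int\prod_{i\le j}q(u_i)\,e^{-\eta F(u_i)z_i}\,d\pi(q,F).$$

Let $\pi_0,\pi_1$ be positive measures of mass at most 2, each giving mass at least 1 to $\{q\equiv1\}$. For $0<\Delta\le\tau_1-\tau_0$ put

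$$f_0=e^{-\tau_0|z|^2/(2A^2)}\,\hat\pi_0,\qquad f_1=e^{-(\tau_0+\Delta)|z|^2/(2A^2)}\,\hat\pi_1 .$$

Let $\mathbb E_*$ refer to the Poisson process with intensity $\lambda\varpi(u)e^{-z}$. We claim that, for a small absolute constant $c_2$,

$$M\,\mathbb E_*\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le c_2\quad\Longrightarrow\quad R_\sigma\ge c\Delta\ \text{ and }\ R_g\ge cD\Delta. \tag{4.2}$$

The total mass $\Lambda$ of (4.1) lies in $[0,2\lambda]$. The normalized function $f_0/\mathbb E_*f_0$ is the density of the process (4.1) with $\tau=\tau_0$ and a mark drawn from the law proportional to $e^{\Lambda-\lambda}d\pi_0$. The same holds for $f_1$, with $\tau_0+\Delta$ and $\pi_1$. The factor $e^{\Lambda-\lambda}$ lies in $[e^{-1},e]$, so $\mathbb E_*f_0\ge e^{-1}$. Normalizing therefore increases the squared Hellinger distance by at most a factor $4e$.

Draw the marks independently across cubes. Under the hypothesis of (4.2), the two resulting laws of the data are within $1/2$ in total variation. Each cube is nonempty with probability at least $c\lambda$. So for large $C_0$ there are at least $n+1$ points with probability tending to one.

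Applying any estimator of $\sigma$ to $n$ randomly chosen points now shows that $R_\sigma\ge c\Delta$. For $g$, evaluate an estimator based on $n$ points at the regressor of one further point. This estimates $-A/\tau$ with mean absolute error at most $\mathbb E\|\hat g-g\|_H+C\kappa$. Hence $R_g+C\kappa\ge cD\Delta$. By (b), $\kappa\le Cn^{-s/k}\le CR_g$, and (4.2) follows.

To check the hypothesis of (4.2), write $\zeta=\sum_iz_i$. Since $f_0,f_1\le2e^{\zeta/2}$ and $\mathbb E_*e^{3\zeta/4}\le e^3$, the configurations with $\zeta>\log^2n$ contribute $o(1)$ to its left side. On the others $f_0$ and $f_1$ are bounded, so that

$$\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le C\log^2(f_1/f_0).$$

*(d) The term $\rho_2$ for $s\le1$.* Take $M=\lceil C_0^{1/k}(n/D^2)^{2/(k+4s)}\rceil^k$. This is at least $C_0n$ because $\rho_1<n^{-2s/k}$. Put $\Delta=\kappa^2\asymp\rho_2$ and $q\equiv1$. Under $\pi_0$ let $F=0$. Under $\pi_1$ let $F$ be a random constant with finite support whose first $K$ moments are standard normal; Gaussian quadrature provides one.

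For $\zeta\le\log^2n$ we have $\log\hat\pi_1=\eta^2\zeta^2/2+O((\eta\zeta)^{K+1})$. If the fixed integer $K$ is large enough,

$$\log(f_1/f_0)=\tfrac12\eta^2(\zeta^2-|z|^2)+O(n^{-2}).$$

The main term vanishes for $j\le1$, and $\mathbb E_*[\zeta^4;\,j\ge2]\le C\lambda^2$. The left side of (4.2) is thus at most

$$CM\lambda^2\eta^4+o(1)\le Cc_1^4\,n^2D^{-4}M^{-1-4s/k}+o(1)\le Cc_1^4+o(1).$$

A small $c_1$ completes this case.

*(e) The term $\rho_2$ for $s>1$.* We may assume $\omega<1$. Put $\gamma=\omega/(1+2s/k)$, take $M\asymp n^{1+\gamma}$, and set

$$\Delta=n^{-\gamma}\kappa^2N^{-2}\asymp n^{-\omega}\rho_2 .$$

Fix an integer $p\ge3/\gamma$. Configurations with $j>p$ contribute at most $CM\lambda^{p+1}=o(1)$ to the left side of (4.2).

Let $\nu_0$ be the signed measure of Lemma 4, for a large fixed $K$. Write $\Delta\nu_0/(2\kappa^2)=\nu^+-\nu^-$ with $\nu^\pm$ positive. By Lemma 4(i), $\nu^\pm$ have mass $O(n^{-\gamma}\log^pn)$.

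Marks can be multiplied by the rule $(q,F)(q',F')=(qq',F+F')$. The transform $\pi\mapsto\hat\pi$ turns the corresponding convolution into a product. Define

$$\pi_1=\sum_{i=0}^K\frac{(\nu^+)^{*i}}{i!},\qquad\pi_0=\sum_{i=0}^K\frac{(\nu^-)^{*i}}{i!},$$

where the term $i=0$ is the unit mass at $(1,0)$. These measures meet the requirements of (c).

Suppose $j\le p$ and $\zeta\le\log^2n$. Then $0\le\hat\nu^\pm\le n^{-\gamma/2}$. For large $K$ it follows that $\log(\hat\pi_1/\hat\pi_0)=\hat\nu^+-\hat\nu^-+O(n^{-2})$, and Lemma 4(ii) gives

$$\log(f_1/f_0)=\frac{\Delta}{2A^2}\sum_{i\le j}(W_i-1)z_i^2+O(n^{-2}).$$

By (3.5), $(\Delta/A^2)^2\le CN^k/n$. By Lemma 4(iii), the left side of (4.2) is at most

$$CM\,\frac{N^k}{n}\,\lambda^2N^{-k}\log^{p+8}n+o(1)\le C\lambda\log^{p+8}n+o(1),$$

which tends to zero. □

Theorems 2–4 determine when uniformly consistent estimation is possible.

**Corollary** *Under **A1–A3**, let $D=D_n$ and*

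$$\gamma^*=\min\Big\{\frac16,\ \frac{2(s+b)}{k+12b}\Big\},$$

*so that $\gamma^*=1/6$ exactly when $s\ge k/12$.*

1. *If $s\le1$ or $s\ge k/12$, then $R_g\to0$ if and only if $D_n=o(n^{\gamma^*})$.*
2. *If $1<s<k/12$, then $R_g\to0$ when $D_n=o(n^{\gamma^*})$, and $R_g$ is bounded away from zero when $D_n\ge n^{\gamma^*+\omega}$ for some $\omega>0$.*
3. *For all $s$ and $k$, $R_\sigma\to0$ if and only if $D_n=o(n^{1/4})$, and $R_g^0\to0$ if and only if $D_n=o(n^{1/2})$.*

*proof:* We have $D\rho_1=(D/n^{1/6})^3$ and

$$D\rho_2=\big(D/n^{2(s+b)/(k+12b)}\big)^{(k+12b)/(k+4b)}.$$

Moreover $\rho_1\to0$ implies $\rho_0\to0$ and $\rho_2\to0$. Apply Theorems 2–4, using (3.6) with $\hat\sigma=\sigma$ for $R_g^0$. □

Two consequences are easy to read off when $s\ge k/4$. First, for $D\le\sqrt n$, ignorance of $\sigma$ leaves the rate for $g$ unchanged exactly when $D=O(n^{k/(8s+6k)})$. Levy's simulations suggested that estimating $\sigma$ is asymptotically free, and this gives the range in which that is true of the rate.

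Second, let $\alpha=\Phi(-D/\sigma)$ be the smallest permitted probability of being recorded, so that $\log(1/\alpha)\asymp D^2$. The number of recorded pairs necessary and sufficient for a small risk $\delta$ is of order

$$\delta^{-2-k/s}\log(1/\alpha)+\delta^{-2}\log^3(1/\alpha).$$

## 5 Other Error Distributions

The critical depth depends on the tail of the error. In the next result the constants may also depend on the error density.

**Theorem 5** *Assume **A1** and **A2** with $s\ge k/2$ and the further restriction $g\le-D/2$. In place of **A3**, let $\sigma^{-2}\in[\tau_0,\tau_1]$ and let $\epsilon/\sigma$ have a known density proportional to $\exp(-u^\beta)$ for all large $u$, where $\beta>0$ and $\beta\ne1$. Then, for all $D$ above a constant and all $n\ge4$,*

$$R_\sigma\asymp\min\{1,\ D^\beta/\sqrt n\},\qquad R_g\asymp\min\{D,\ \rho_0+D^{\beta+1}/\sqrt n\}.$$

*In particular $R_g\to0$ if and only if $D=o(n^{1/(2\beta+2)})$.*

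*proof:* Put $\xi=-g(\mathbf x)$, $t=(\sigma/\xi)^\beta$ and $a=(\xi/D)^{\beta-1}\sigma^{-\beta}$. Then $a$ stays in a fixed compact subinterval of $(0,\infty)$, and

$$t\,a^{\beta/(\beta-1)}=D^{-\beta}\sigma^{-\beta/(\beta-1)},\qquad g=-D(a\sigma^\beta)^{1/(\beta-1)}. \tag{5.1}$$

The conditional density of $z=D^{\beta-1}y$ is proportional to

$$\exp\Big\{-\beta\int_0^{az}(1+tu)^{\beta-1}du\Big\}.$$

For $t\in[0,1]$ this expression is at most $C\exp(-cz^{\min(\beta,1)})$. All derivatives of its exponent in $(a,t)$ grow at most polynomially in $z$. So the Fisher information for $(a,t)$ is bounded, and $\mathbb E[z^j\mid\mathbf x]=a^{-j}m_j(t)$ with $m_j$ smooth on $[0,1]$.

At $t=0$ the law is exponential. Differentiating under the integral sign gives

$$\frac{d}{dt}\log\frac{m_2}{m_1^2}\Big|_{t=0}=-\frac{\beta-1}\beta\ne0 .$$

For large $D$, $t$ is small. Hence $t$, and then $a$, are smooth functions of $v=\mathbb E[T\mid\mathbf x]$, where $T=(z,z^2)$. We may therefore write $a=\Psi_0(v)$ and $ta^{\beta/(\beta-1)}=\Psi(v)$, with $\Psi_0,\Psi$ fixed compactly supported $C^2$ functions on $\mathbb R^2$.

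The chain rule gives $\|v-v(0)\|_s\le C/D$. Apply the smoother (2.2) to each coordinate of $T$ on the first half of the sample. By Lemma 2 and $s\ge k/2$,

$$\mathbb E\|\hat v-v\|_H^2\le C(D^{-2}\rho_0^2+1/n)\le Cn^{-1/2}.$$

Average $\Psi(\hat v(\mathbf x_i))+\nabla\Psi(\hat v(\mathbf x_i))'(T_i-\hat v(\mathbf x_i))$ over the second half. By (5.1), this estimates $D^{-\beta}\sigma^{-\beta/(\beta-1)}$. Given the first half, its bias is at most $C\|\hat v-v\|_H^2$ and its variance is at most $C/n$. Clipping it to its known range and solving for $\sigma$ gives $\mathbb E|\hat\sigma-\sigma|\le C\min(1,D^\beta/\sqrt n)$.

Next clip $\Psi_0(\hat v)$ to the range of $a$ and substitute it, with $\hat\sigma$, into the second equation of (5.1). The error in $g$ is at most $CD\min\{1,|\hat v-v|+|\hat\sigma-\sigma|\}$. This proves the upper bounds.

For the lower bounds, bounded Fisher information makes the Hellinger distance Lipschitz in $(a,t)$. Start from $g\equiv-3D/4$ and move $\sigma$ by a small $\Delta$, holding $a$ fixed. By (5.1), $t$ moves by $O(D^{-\beta}\Delta)$ and $g$ moves by order $D\Delta$. The two-point bound applies with $\Delta=c\min(1,D^\beta/\sqrt n)$.

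With $\sigma$ fixed, moving $g$ by $\delta$ moves $(a,t)$ by $O(\delta/D)$. Part (b) of the proof of Theorem 4, centred at $-3D/4$ and using Hellinger distances, then gives $R_g\ge c\min(1,\rho_0)$. Finally, if $\rho_0>1$ then $\rho_0\le D/\sqrt n$, which the two-point bound already covers. □

For a fixed population and a general family, the convergence hypothesis and the rank and Lipschitz conditions of Levy's theorem can be replaced by identification. The argument is a standard use of minimum distance (Wolfowitz, 1957). Let $P_{\mu,\theta}$ be the law of $\mu+\epsilon$ given that it is positive, and define $m$, $r$ and $G$ as before with $\theta$ in place of $\sigma$.

**Theorem 6** *Let the recorded pairs be iid, with any design $H$ on $\mathbb R^k$, a measurable $g$, and true parameter $\theta^*$ in a compact set $\Theta$. Suppose that:*

- *$P_{\mu,\theta}$ is weakly continuous in $(\mu,\theta)$, with a finite mean that is strictly increasing in $\mu$;*
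- *$G$ is defined and continuous on $U\times\Theta$, for an open set $U$ containing the range of $r$;*
- *for no $\theta\ne\theta^*$ does the pair $(G(r(\cdot),\theta),\theta)$ generate the true law of $(y,\mathbf x)$.*

*Given any smoother with $\hat r(\mathbf x)\to_pr(\mathbf x)$ for $H$-almost every $\mathbf x$, there is an estimator $\hat\theta\to_p\theta^*$, and $G(\hat r(\mathbf x),\hat\theta)\to_pg(\mathbf x)$ at each such $\mathbf x$.*

*proof:* Take a sequence of continuous functions $\varphi_j(y,\mathbf x)$, bounded by one, whose integrals determine a distribution. Let $I_j(\mathbf x,v,\theta)=\int\varphi_j(y,\mathbf x)\,dP_{G(v,\theta),\theta}(y)$ for $v\in U$, and zero otherwise. Compute $\hat r$ on the first half of the sample. Let $\hat\theta$ minimize

$$\sum_j2^{-j}\,\big|\operatorname{ave}_i\{\varphi_j(y_i,\mathbf x_i)-I_j(\mathbf x_i,\hat r(\mathbf x_i),\theta)\}\big|,$$

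where the average is over the second half.

By continuity, compactness and bounded convergence, replacing $\hat r$ by $r$ changes this criterion by $o_p(1)$, uniformly in $\theta$. The uniform law of large numbers for bounded functions continuous on a compact parameter set (Jennrich, 1969) then gives uniform convergence to a continuous limit. By the last assumption, the limit vanishes only at $\theta^*$. Hence $\hat\theta\to_p\theta^*$, and continuity of $G$ gives the rest. □

## 6 Conclusion and Extensions

With normal errors, a truncated regression function can be estimated by one smooth, one quadratic equation and one inversion. The risk is explicit in the sample size and the depth of truncation, for every design on the cube. The unknown variance sets the limit of consistency: for $s\ge k/12$ it lowers the tolerable depth from $n^{1/2}$ to $n^{1/6}$, and for rougher functions it lowers it further.

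Several questions remain open. For $1<s<k/4$ we have identified the exponents but have not removed the factor $n^{-\omega}$. The estimator is tuned to $s$, $L$ and $D$, and we have not studied adaptation or limiting distributions. Theorem 5 is confined to $s\ge k/2$. Finally, our upper bounds concern the estimators defined here, and they do not settle whether Levy's iteration converges.

## Appendix

We first establish the three lemmas used for the upper bounds.

**Lemma 1** *Let $y$ be $N(\mu,\sigma^2)$ conditioned to be positive, with $\sigma^{-2}\in[\tau_0,\tau_1]$. Write $d=d(\mu)$ and $m=m(\mu,\sigma)$. For each fixed $j\ge1$:*

1. *(i) $m\asymp1/d+\max(\mu,0)$ and $|m-\mu|\le Cd$.*
2. *(ii) $\operatorname{var}(y)\asymp d^{-2}$, $\ \mathbb E|y-m|^j\le Cd^{-j}$ and $\mathbb E\min(y,1)^j\asymp d^{-j}$.*
3. *(iii) $\partial_\mu m\asymp d^{-2}$, $\ |\partial_\mu^jm|\le Cd^{-2}$ and $|\partial_\sigma m|\le C/d$.*
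4. *(iv) $|\partial_vG(v,\sigma)|\le C(1+1/v)^2$ and $|\partial_\sigma G(v,\sigma)|+|G(v,\sigma)-v|\le C(1+1/v)$.*

*proof:* If $\mu\le0$, the variable $z=d\cdot y$ has density proportional to $\exp\{-\tau|\mu|z/d-\tau z^2/(2d^2)\}$. Both coefficients are bounded, and at least one is bounded away from zero. So the density lies between $c\,1_{[0,1]}(z)$ and $Ce^{-cz}$. If $\mu\ge0$, the density of $y-\mu$ is at most twice the $N(0,\sigma^2)$ density everywhere, and at least that density on $(0,\infty)$. These bounds give (i) and (ii).

The derivative $\partial_\mu^jm$ is $\tau^j$ times the cumulant of order $j+1$. Also

$$\partial_\sigma m=\sigma^{-3}\{\mathbb E(y-m)^3+2(m-\mu)\operatorname{var}(y)\}.$$

This proves (iii). By (i), $d\asymp1+1/m$, and (iv) follows by implicit differentiation. □

**Lemma 2** *Let $(T_i,\mathbf x_i)$ be iid with $\mathbf x_i\sim H$, $\mathbb E[T\mid\mathbf x]=v(\mathbf x)$, $\|v-v(0)\|_s\le B$ and $\operatorname{var}(T\mid\mathbf x)\le V$. The smoother (2.2), applied to $T$ with $M$ cubes, satisfies*

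$$\mathbb E\|\hat v-v\|_H^2\le C\{B^2M^{-2s/k}+(V+B^2)M/n\}.$$

*proof:* Add an independent pair $(T_0,\mathbf x_0)$, and let $\mathbf T=(T_0,T_2,\dots,T_n)$ have conditional mean $\mathbf v$. As $\Pi$ preserves constants,

$$\hat v(\mathbf x_0)=(\Pi\mathbf T)_0-\Pi_{00}(T_0-T_1).$$

The rank of $\Pi$ is at most $QM$. By exchangeability and Taylor approximation,

$$\mathbb E\{(\Pi\mathbf T)_0-v(\mathbf x_0)\}^2=n^{-1}\mathbb E|\Pi\mathbf T-\mathbf v|^2\le CB^2M^{-2s/k}+VQM/n .$$

Likewise $\mathbb E\Pi_{00}^2\le\mathbb E\Pi_{00}\le QM/n$. Given the regressors, $T_0-T_1$ has second moment at most $C(V+B^2)$. □

**Lemma 3** *If $u_1,\dots,u_J$ are iid from any distribution on $[0,1]^k$, the group is usable with probability at least $cN^{-k}$.*

*proof:* Let $P$ be the polynomial least squares projection matrix at the $4Q$ points $u_1,\dots,u_{J-1}$. Let $p_0$ be its last diagonal entry. By exchangeability $\mathbb Ep_0\le1/4$, so $p_0\le1/2$ with probability at least $1/2$. On that event

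$$\phi(u_{J-1})=\sum_{i\le J-2}\frac{P_{J-1,i}}{1-p_0}\,\phi(u_i),$$

and the coefficients have squared norm $p_0/(1-p_0)\le1$. Thus $u_{J-1}$ is spanned with probability at least $1/2$.

Condition on $u_1,\dots,u_{J-2}$, and let $p_1$ be the probability of the spanned set. Classify spanned points by the integer parts of the coordinates of $Nu$ and $Na(u)$. The class of a point is determined by the signs of $O(N)$ polynomials of bounded degree in $u$. Any $p\ge k$ polynomials of bounded degree on $\mathbb R^k$ realize at most $Cp^k$ sign vectors in $\{-,0,+\}^p$, whatever their coefficients (Warren, 1968; Pollack and Roy, 1993). So there are at most $CN^k$ classes.

By the Cauchy–Schwarz inequality, $u_{J-1}$ and $u_J$ are spanned and share a class with probability at least $p_1^2/(CN^k)$. The group is then usable. Finally $\mathbb Ep_1^2\ge1/4$. □

### A.1 Proof of Theorem 1

*proof:* Lemma 1 and the chain rule give $\|r-r(0)\|_s\le Cd^{-2}$ and $\operatorname{var}(y\mid\mathbf x)\le Cd^{-2}$. By Lemma 2,

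$$d^2\,\mathbb E\|\hat r-r\|_H\le C\big(M_0^{-s/k}+D\sqrt{M_0/n}\big).$$

If $D\le\sqrt n$, this is at most $C\rho_0$. Otherwise $M_0=1$ and it is at most $CD/\sqrt n$. □

### A.2 The Signed Measure in Theorem 4

We use the notation of part (c) of that proof. The interpolation step below follows the approach of Aronow and Lopatto (2026).

**Lemma 4** *Fix integers $p,K\ge2$, on which the constants may depend, and put $L_N=(1+\log N)^p$. There are a signed measure $\nu_0$ on marks, with $F$ in a fixed bounded set of polynomials of degree below $p$, and weights $W_i=W_i(u_1,\dots,u_j)\in[0,1]$, such that:*

*(i) The total variation of $\nu_0$ is at most $CN^2L_N$.*

*(ii) For $0\le j\le p$, $u_i\in[0,1]^k$ and $\eta\zeta\le1$,*

$$\hat\nu_0=\eta^2\sum_{i\le j}W_iz_i^2+O\big(N^2L_N(\eta\zeta)^{K+1}\big).$$

*(iii) If $j=1$, then $W_1=1$. If $2\le j\le p$ and the $u_i$ are iid with density $\varpi$, then $\Pr(\min_iW_i<1)\le CN^{-k}L_N$.*

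*proof:* *Interpolation.* Choose a smooth $\psi\ge0$, supported in an annulus about the origin, with $\sum_{l\ge0}\psi(2^lv)=1$ for $0<|v|\le\sqrt k$. For $i\le j$ define

$$P_i(u)=\prod_{i'\ne i}\frac{\langle u-u_{i'},\,u_i-u_{i'}\rangle}{|u_i-u_{i'}|^2},\qquad W_i=\sum_{(l_{i'})}\ \prod_{i'\ne i}\psi\big(2^{l_{i'}}(u_i-u_{i'})\big).$$

The sum runs over nonnegative integers $l_{i'}$, $i'\ne i$, whose total is at most $\log_2N$. The polynomial $P_i$ equals one at $u_i$ and zero at the other points. If $u_i$ coincides with another point, then $W_i=0$ and the corresponding term below is omitted.

For distinct points, $W_i<1$ implies that $|u_i-u_{i'}|\le C2^{-l_{i'}}$ for all $i'\neq i$, for some tuple with total above $\log_2N$. A tuple with total $l$ gives an event of probability at most $C2^{-kl}$. Summing over tuples proves (iii).

Expand in monomials:

$$\sum_{i\le j}W_iP_i(u)P_i(\tilde u)=\sum_{\alpha,\beta}E_{j\alpha\beta}(u_1,\dots,u_j)\,u^\alpha\tilde u^\beta .$$

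Each $E_{j\alpha\beta}$ is symmetric in its arguments. With $X_\alpha=\sum_iu_i^\alpha z_i$, we have

$$\sum_{\alpha,\beta}E_{j\alpha\beta}X_\alpha X_\beta=\sum_iW_iz_i^2. \tag{A.1}$$

Say that a function on $([0,1]^k)^j$ has *cost* at most $B$ if it is the restriction of the Fourier transform of a complex measure of total variation at most $B$. Cost is subadditive and submultiplicative, and the coordinate functions have bounded cost.

The function $\psi(2^lv)\,v_\iota v_{\iota'}/|v|^4$ is $4^l$ times a dilate of a fixed smooth function with compact support. Evaluated at $v=u_i-u_{i'}$, it therefore has cost at most $C4^l$. So each tuple contributes cost at most $CN^2$ to $E_{j\alpha\beta}$, and the total cost of $E_{j\alpha\beta}$ is at most $CN^2L_N$.

Expand the exponentials into sines and cosines, take real parts and symmetrize. This writes $E_{j\alpha\beta}$ as a signed mixture, of total variation at most $CN^2L_N$, of functions

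$$\sum_{\text{permutations }\varsigma}\ \prod_{i\le j}e_{\varsigma(i)}(u_i), \tag{A.2}$$

where each $e_i$ is a sine or cosine wave.

We shall use the following fact twice. On polynomials of bounded degree, any given coefficient is a fixed finite linear combination of values at points of any prescribed nonempty open set.

*The component $q$.* Given $e_1,\dots,e_j$, put $q_\vartheta=\vartheta_0+\sum_{i\le j}\vartheta_ie_i$. For $0\le j'\le p$, the product $\prod_{i\le j'}q_\vartheta(u_i)$ is a homogeneous polynomial of degree $j'$ in $\vartheta$. Its coefficient of $\vartheta_1\cdots\vartheta_j$ is (A.2) if $j'=j$, and zero otherwise.

On the open set $|\vartheta_0-\frac12|+\sum_{i\ge1}|\vartheta_i|<\frac12$ we have $0<q_\vartheta<1$. Hence there is a signed measure $\nu'_{j\alpha\beta}$ on admissible functions $q$, of total variation at most $CN^2L_N$, such that

$$\int\prod_{i\le j'}q(u_i)\,d\nu'_{j\alpha\beta}=E_{j\alpha\beta}\,1\{j'=j\},\qquad0\le j'\le p .$$

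*The component $F$.* Put $F_\vartheta=\vartheta_1u^\alpha+\vartheta_2u^\beta$ with $|\vartheta|<1$. The coefficient of $\vartheta_1\vartheta_2$ in $\exp\{-\eta\sum_iF_\vartheta(u_i)z_i\}$ is $\eta^2X_\alpha X_\beta$. Apply the fact above to the Taylor polynomial of degree $K$. This gives a fixed, finitely supported signed measure $\nu''_{\alpha\beta}$ with

$$\int e^{-\eta\sum_iF(u_i)z_i}\,d\nu''_{\alpha\beta}=\eta^2X_\alpha X_\beta+O\big((\eta\zeta)^{K+1}\big).$$

Set $\nu_0=\sum_{j=1}^p\sum_{\alpha,\beta}\nu'_{j\alpha\beta}\otimes\nu''_{\alpha\beta}$. Then (i) holds, and (ii) follows from (A.1). □
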